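# Persistent Excitation of Closed-Form Regressors in Networks of FitzHugh–Nagumo Neurons with a Generic External Current

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for adaptive identification of neural models rest on the persistent excitation (PE) condition, which is usually assumed or tested numerically. This paper determines when it holds in a connected undirected network of identical, diffusively coupled FitzHugh–Nagumo neurons. The coupling must satisfy explicit nondegeneracy, dissipativity and nonresonance conditions, which hold for electrical coupling of any strength. The constant external current must lie outside a countable set. Under these assumptions, cluster synchrony is the only closed-form relation that a nonstationary trajectory can satisfy. Closed-form functions are all finite compositions of algebraic functions and solutions of linear differential equations with polynomial coefficients. For a trajectory with $n$ clusters, solutions of nonlinear algebraic differential equations of order up to $2n-2$ may also be used, and this bound is sharp. It follows that a closed-form regressor is PE along a trajectory that stays away from equilibria exactly when its components are linearly independent on the synchrony subspaces that the trajectory approaches. In that case speed-gradient estimates converge exponentially, however large the dictionary of candidate terms.

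## 1 Introduction

The parameters of a neural model must be recovered from recorded activity. Often the same is true of its nonlinearities and its coupling graph. A common approach is to choose a dictionary of candidate terms, write the model as a linear regression, and tune the coefficients adaptively. Convergence is then guaranteed if the regressor is persistently exciting (PE). In an autonomous network the regressor is produced by the unknown dynamics, so this condition is hard to establish in advance.

Rybalko and Fradkov (2025) designed a speed-gradient algorithm for networks of FitzHugh–Nagumo (FHN) neurons (FitzHugh 1961; Nagumo et al. 1962). They proved convergence under the PE condition and checked the condition numerically. They also suggested that neural dynamics are rich enough to provide it in other situations. The noiseless convergence theorem for a more recent FHN estimator (arXiv:2612.20591) also has an excitation hypothesis.

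The same question arises in network reconstruction, where an excitation condition limits what can be recovered (Angulo et al. 2015). Synchronization is a known obstacle (Chen et al. 2009), and control inputs have been used to avoid it (Restrepo et al. 2024). For radial basis functions, the terms centered near a periodic orbit are PE (Wang and Hill 2006).

In equation discovery, a trajectory determines a model within a class of functions exactly when no nonzero function of the class vanishes on it (Scholl et al. 2022). Boullé et al. (2026) give a zero–one law for single experiments with a fixed analytic dictionary. Shumaylov et al. (2025) obtain uniqueness among analytic models from chaotic attractors of large dimension. These results do not decide the question for a given limit cycle of a given network.

We show that rest and cluster synchrony are the only obstacles in an FHN network. The assumptions are a connected undirected graph, explicit conditions on the coupling, and an external current outside a countable set. The result covers every initial state and every closed-form dictionary at once, including polynomials, Gaussians and multilayer sigmoidal networks. It requires neither chaos nor a probing input.

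The closest mathematical results concern algebraic relations. The van der Pol cycle is not algebraic (Odani 1995), and the invariant algebraic curves of one FHN neuron are known (Demina 2018). Strong transcendence properties hold for vector fields all of whose coefficients are generic (Coutinho and Pereira 2006; Jaoui 2023). A network is sparse, may be symmetric, and has here only one generic parameter.

We first classify the invariant algebraic varieties of the network, using an argument of Rosenlicht (1974) and Ax (1971) for the fast subsystem. We then study the Galois groups of the variational equations of all orders. This follows the approach of Malgrange (2001) and Casale and Weil (2015), but does not need an algebraic particular solution. The idea of deriving a first integral or a drop of a Galois group from a transcendental relation appears in Singer (1992) and Blázquez-Sanz et al. (2021).

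## 2 FHN neural network model

Consider $N$ neurons with potentials $u_k$ and recovery variables $v_k$:

$$
\begin{aligned}
\dot u_k&=u_k-\tfrac13u_k^3-v_k+I_{ext}+\sigma\sum_jA_{kj}\,[B_{uu}(u_j-u_k)+B_{uv}(v_j-v_k)],\\
\dot v_k&=\epsilon(u_k-a-bv_k)+\sigma\sum_jA_{kj}\,[B_{vu}(u_j-u_k)+B_{vv}(v_j-v_k)].
\end{aligned}\tag{1}
$$

Here $b,\epsilon,\sigma>0$ and $A_{kj}=A_{jk}\ge0$. Let $L$ be the graph Laplacian and $\mathbf 1$ the vector of ones. Powers of vectors are taken componentwise. Put

$$
S=\mathbf I+\sigma B_{uv}L,\quad P=\mathbf I-\sigma B_{uu}L,\quad Q=-S(\epsilon\mathbf I-\sigma B_{vu}L),\quad R=-\epsilon b\,\mathbf I-\sigma B_{vv}L .
$$

In the variables $x=u/\sqrt3$ and $w=(I_{ext}\mathbf 1-Sv)/\sqrt3$, with $J=(I_{ext}+a/b)/\sqrt3$, the system becomes

$$
\dot x=w-x^3+Px,\qquad \dot w=Qx+R(w-J\mathbf 1).\tag{2}
$$

The following assumptions are used throughout.

- **(H1)** The graph is connected, $B_{uu}\ne0$, and $Q$ is invertible.
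- **(H2)** $R$ is negative definite, and no ratio of two of its eigenvalues is a rational number $\ge2$.
- **(H3)** $I_{ext}+a/b$ is transcendental over the field generated by $b,\epsilon,\sigma$, the weights $A_{kj}$ and the four coefficients $B$.

**Remark 1.** For electrical coupling, where only $B_{uu}$ is nonzero, (H1) and (H2) hold for every connected graph and every $\sigma$. For fixed values of the other parameters, (H3) excludes countably many currents.

Given a partition of the nodes into $n$ clusters, let $V$ be the space of vectors that are constant on each cluster. If $LV\subset V$, then $V\times V$ is invariant for both (1) and (2). It is called a *synchrony subspace*. An intersection of synchrony subspaces is again one. For a state $\xi$ that is not an equilibrium, let $\Sigma(\xi)=V(\xi)\times V(\xi)$ be the smallest synchrony subspace containing it. For an equilibrium, put $\Sigma(\xi)=\{\xi\}$.

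Suppose that $y=cu$ is measured, with an unknown gain $c>0$. Eliminating $w$ gives

$$
\ddot y=(P+R)\dot y-\frac1{3c^2}\frac{d}{dt}y^3+(Q-RP)y+\frac1{3c^2}Ry^3+c\epsilon(a+bI_{ext})\mathbf 1.\tag{3}
$$

Let $h(y)$ be a linear function. Let $\psi=(\psi_1,\dots,\psi_d)$, $d\ge1$, be a dictionary of functions of $y$ whose span contains the terms that (3) requires for $h$. Then, for some vector $\theta^*$,

$$
\frac{d^2}{dt^2}h(y)=\theta^{*\mathrm T}\Big(\frac{d}{dt}\psi(y),\ \psi(y),\ 1\Big).
$$

Following Rybalko and Fradkov (2025), we remove derivatives with the filter $W(p)=1/((\tau_1p+1)(\tau_2p+1))$, where $p=d/dt$ and $\tau_i>0$:

$$
y^*=p^2W(p)h(y),\qquad z=\big(pW(p)\psi(y),\ W(p)\psi(y),\ 1\big).\tag{4}
$$

## 3 Excitation and identification of the FHN neural network model

The speed-gradient law with a symmetric positive definite gain $\Gamma$ is

$$
\dot\theta=-\Gamma z\,(\theta^{\mathrm T}z-y^*).\tag{5}
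$$

A vector function $z$ is PE if there are $T,\alpha,t_0>0$ such that $\int_t^{t+T}zz^{\mathrm T}ds\ge\alpha\mathbf I$ for all $t\ge t_0$.

To specify the permitted dictionaries, call a holomorphic germ $g(s)$ *holonomic* if it satisfies a nontrivial homogeneous linear differential equation with polynomial coefficients. Say that it has *order at most $r$* if $s,g,g',\dots,g^{(r)}$ are algebraically dependent over $\mathbb C$.

Let $\mathcal C_r$ be the smallest $\mathbb C$-algebra of holomorphic germs at a point $\xi$ with two properties:

- it contains the coordinates;
- with each $f$, it contains $g\circ f$ for every germ $g$ at $f(\xi)$ that is holonomic or has order at most $r$.

A real analytic function is *of closed form* if all its germs belong to $\mathcal C_0$. This allows quotients, powers, exponentials, logarithms, trigonometric, error and Bessel functions, nested to any finite depth and with arbitrary constants.

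**Theorem 1.** *Assume (H1)–(H3). Let $\xi$ be a state of (1) that is not an equilibrium, and let $\Sigma(\xi)$ have $n$ clusters. If a germ $\phi\in\mathcal C_{2n-2}$ at $\xi$ vanishes on the trajectory through $\xi$, then it vanishes on $\Sigma(\xi)$ near $\xi$. At every state with $\dot u_1\ne0$, the same statement for $\mathcal C_{2n-1}$ is false.*

The proof occupies Appendices A–D.

**Remark 2.** Suppose a closed-form vector field on $\mathbb R^{2N}$ has an arc of this trajectory as a solution. Applying Theorem 1 to its difference from (1) shows that the two fields agree on $\Sigma(\xi)$. If no two potentials coincide identically, they agree everywhere. An arbitrarily short arc of such a trajectory therefore determines the equations among all closed-form models.

All real solutions of (1) are bounded for $t\ge0$ (Appendix E). Let $\Omega$ denote the $\omega$-limit set of the solution under consideration.

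**Theorem 2.** *Assume (H1)–(H3). Let $\varphi$ be a vector of closed-form functions on $\mathbb R^{2N}$. Let $z$ solve $\chi(p)z=\varphi(u,v)$, where $\chi$ is a Hurwitz polynomial or $\chi=1$. Then $z$ is PE if and only if the components of $\varphi$ are linearly independent on $\Sigma(\xi)$ for every $\xi\in\Omega$. In that case any window $T>0$ can be used.*

**Theorem 3.** *Assume (H1)–(H3), and let $\psi_1,\dots,\psi_d$ be of closed form on $\mathbb R^N$. The regressor (4) is PE if and only if $\Omega$ contains no equilibrium and $1,\psi_1,\dots,\psi_d$ are linearly independent on $V(\xi)$ for every $\xi\in\Omega$. In that case the law (5) gives $\theta(t)\to\theta^*$ exponentially, for all initial values of the estimates and filters.*

Both theorems are proved in Appendix E.

## 4 Examples

**Rotational coupling.** Take $B_{uu}=B_{vv}=\cos\beta$ and $B_{uv}=-B_{vu}=\sin\beta$ with $0<\beta<\pi/2$ (Omelchenko et al. 2013). Then (H1) holds on every connected graph. Condition (H2) holds whenever $\sigma\lambda_{\max}(L)\cos\beta<\epsilon b$, and for all but countably many other $\sigma$. Both coupling schemes simulated by Rybalko and Fradkov (2025) are covered. Their current $I_{ext}=1$ does not satisfy (H3), although almost every nearby value does.

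**Unknown nonlinearity.** Take $h=\sum_ky_k$ and $\psi_i=\sum_kg_i(y_k)$. Here $g_1=s$, $g_2=s^3$, and the other $g_i$ are any closed-form candidates such that $1,g_1,\dots,g_d$ are linearly independent. Independence then holds on the line $\mathbb R\mathbf 1$, which lies in every $V(\xi)$. Under (H1)–(H3), the regressor is therefore PE whenever $\Omega$ contains no equilibrium, and the coefficients of the superfluous terms tend to zero. The case $d=2$ is the algorithm of Rybalko and Fradkov.

**Unknown graph and interactions.** Assume (H1)–(H3), and let $\Omega$ be a periodic orbit on which no two potentials coincide identically. Take $h=y_k$. Take any closed-form dictionary that contains all $y_j$ and $y_j^3$ and is linearly independent modulo constants. Then (5) recovers the $k$th row of (3), including the weights $\sigma(B_{uu}+B_{vv})A_{kj}$.

**An exceptional current.** For $N=2$ and $I_{ext}=-a/b$, the plane $x_2=-x_1$, $w_2=-w_1$ is invariant. So (H3) cannot simply be omitted.

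## 5 Conclusion

Under (H1)–(H3), a nonstationary trajectory of an FHN network satisfies no closed-form relation other than cluster synchrony. The PE condition thus reduces to linear independence of the dictionary on finitely many linear subspaces, together with the absence of equilibria from the limit set.

The result is qualitative. It gives no lower bound on the excitation level $\alpha$, and so no explicit convergence rate or noise tolerance. It also does not determine which of the countably many excluded currents are truly exceptional.

## Appendix A. The fast subsystem

Auxiliary letters in the appendices are local to each argument.

Let $C$ be an algebraically closed field of characteristic zero. Let $w_1,\dots,w_e\in C$ be either all equal to $1$ or algebraically independent over $\mathbb Q$. Put

$$
f_l=w_l-x_l^3,\qquad D_0=\sum_l f_l\,\partial_{x_l},\qquad \kappa=\overline{C(x_1,\dots,x_e)}.
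$$

A *root* means a root of some $f_l$. Any two roots satisfy $\rho^2+j\rho'^2\ne0$ for all integers $j\ge1$.

**Lemma 1.** *Let $h\in\kappa$, and let all coefficients below belong to $C$.*

*(a) $\ker D_0=C$. If all $w_l=1$ and $D_0h=1-h^3$, then $h$ is a root or one of the $x_l$.*

*(b) If $D_0h=\lambda h$ with $\lambda\ne0$, then $h=0$.*

*(c) Let $\rho$ be a root, and let each $g_l$ be a constant multiple of $x_l$ or of $f_l$. If $D_0h+3\rho^2h=c+\sum g_l$, then all $g_l=0$ and $h\in C$.*

*(d) If $D_0h=(c+\sum c_lx_l)/f_k$, then $h\in C$.*

*(e) If $D_0h=c+\sum_{j\ne k}c_{jk}f_j/f_k$, then $c$ and all $c_{jk}$ vanish.*

*Proof.* (a) This is Rosenlicht's argument; see Noordman et al. (2019) for the general theory. The field $C'=\ker D_0$ is algebraically closed. Let $h_1,\dots,h_r\notin C'$ be a minimal algebraically dependent family over $C'$, with $D_0h_i=a_i-h_i^3$ and $0\ne a_i\in C$.

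The forms $\omega_i=dh_i/(a_i-h_i^3)$ on $C'(h_1,\dots,h_r)$ satisfy a relation $\sum c_i\omega_i=0$. It is unique up to a factor, and all $c_i\ne0$. Each $\omega_i$ has zero Lie derivative along $D_0$. Normalizing $c_1=1$ and differentiating therefore gives $c_i\in C'$.

Write $\omega_i=\sum_{\rho^3=a_i}r_\rho\,d\log(h_i-\rho)$ with $r_\rho=-1/(3\rho^2)$. For every $\mathbb Q$-linear map $\ell:C'\to\mathbb Q$,

$$
\sum_{i,\rho}\ell(c_ir_\rho)\,d\log(h_i-\rho)=0 .
$$

Indeed, the residues of this form on a normal projective model vanish. An integer multiple of it is thus the logarithmic differential of a function without zeros or poles.

Since $\sum_\rho r_\rho=0$, the new relation reads $\sum\Lambda_i(h_i)\omega_i=0$ with $\deg\Lambda_i\le1$. Choose $\ell$ so that $\Lambda_1\ne0$. Then $\Lambda_1$ is not constant, because the three numbers $r_\rho$ have irrational ratios. By uniqueness, $\Lambda_1(h_1)/c_1=\Lambda_2(h_2)/c_2$. So $h_2$ is an affine function of $h_1$, and the differential equations force $(h_2,a_2)=\pm(h_1,a_1)$.

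Hence the $x_l$ are algebraically independent over $C'$, which gives $C'=C$. The second claim follows by applying the result to $h,x_1,\dots,x_e$.

(b) Taking a norm, we may assume that $h$ is rational. Suppose $h\ne0$. If $h=(x_l-\rho)^jh_1+\cdots$ at a root of $f_l$, then

$$
D_0h=(x_l-\rho)^j(D_0h_1-3j\rho^2h_1)+\cdots.\tag{A1}
$$

Induction on the number of variables gives $\lambda\in\rho^2\mathbb Z$ for all three roots of $f_l$. Thus $\lambda=0$.

In (c)–(e), taking a normalized trace gives a rational solution of the same equation. By (A1) and (b), its pole order along each hyperplane $x_l=\rho'$, with $\rho'$ a root of $f_l$, is at most that of the right-hand side. Where there is no pole, we may substitute $x_l=\rho'$ in the equation.

(c) Substitute roots for all variables but one. This gives $fh'+3\rho^2h=c'+g$, whose rational solutions are polynomials. If $h$ is not constant, comparison of degrees gives $\deg h=1$ and $g=h'f$. Then $3\rho^2h=c'$, a contradiction. So $g=0$, and (b) shows that the original $h$ is constant.

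(d) The residue of $h$ along $x_k=\rho$ satisfies an equation of type (c). Hence $c_l=0$ for $l\ne k$. Substitution gives $h'=(c+c_kx)/f^2$. The function $h-h(\infty)$ has at most three simple poles and a zero of order at least four at infinity, so it vanishes. Thus $c=c_k=0$, and (a) applies.

(e) The same residue argument gives $c_{jk}=0$. Substituting roots for all variables then gives $c=0$. ∎

**Lemma 2.** *For $0\ne c\in C$, the equation $c\,dU/dq=q-U^3$ has no solution algebraic over $C(q)$.*

*Proof.* A pole of a branch of $U$ at a finite point has order $1/2$. The trace of $U$ is therefore a polynomial. At infinity, dominant balance gives $U\sim\rho$ with $\rho^3=q$, and substitution gives

$$
U=\rho-\frac c9\rho^{-4}-\frac{5c^2}{81}\rho^{-9}+O(\rho^{-14}).
$$

Every branch has the same nonzero coefficient of $q^{-3}$. So the trace is not a polynomial. ∎

## Appendix B. Invariant algebraic varieties

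Let $\mu$ be an indeterminate and $\Bbbk=\overline{\mathbb C(\mu)}$. Both $\mathbb C$ and $\Bbbk$ are algebraically closed and have the same transcendence degree over the countable field in (H3). There is therefore an isomorphism $\mathbb C\to\Bbbk$ that fixes this field and sends $J$ to $\mu^{-3/2}$.

Rescale $x$, $w$ and $d/dt$ by the factors $\mu^{1/2}$, $\mu^{3/2}$ and $\mu$. Algebraic statements about (2) may then be proved over $\Bbbk$ for the derivation

$$
Dx=w-x^3+\mu Px,\qquad Dw=\mu g+\mu^2Qx,\qquad g=R(w-\mathbf 1).\tag{B1}
$$

With $w=\mathbf 1+\mu\zeta$, it reads

$$
Dx=\mathbf 1-x^3+\mu(Px+\zeta),\qquad D\zeta=\mu(Qx+R\zeta).\tag{B2}
$$

The next lemma prevents invariant varieties from escaping to infinity as $\mu\to0$.

**Lemma 3.** *There is a bounded subset of $\mathbb C^{2N}$ that, for every real $\mu\in(0,1]$, meets every nonempty closed set invariant under (B2) in complex time.*

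*Proof.* Use the maximum norm for $x$ and the Euclidean norm for $\zeta$. Let $\delta=\pi/(4N)$ and $\|x^0\|\le1$. Choose $|\vartheta|\le\pi/3$ so that no nonzero number $e^{i\vartheta}(x_k^0)^2$ lies within angle $\delta$ of the negative axis. Then, for $t\ge0$,

$$
|1+2te^{i\vartheta}(x_k^0)^2|\ge\sin\delta\cdot\max(1,2t|x_k^0|^2).
$$

The solution of $\dot x=-e^{i\vartheta}x^3$ is $x_k^0(1+2te^{i\vartheta}(x_k^0)^2)^{-1/2}$. By Gronwall's inequality, there are $T,c_1,\eta>0$, depending only on $N$, with the following property. Under any additive perturbation of size at most $\eta$, the solution satisfies $\|x\|<c_1$ on $[0,T]$ and $\|x(T)\|\le1/2$.

Let $M$ be large. Take a point of the invariant set that minimizes $\max\big(\|x\|,M(1+\mu|\zeta|)^{1/3}\big)$, and let $\varrho\ge M$ be the minimum. Follow its trajectory for time $T/\varrho^2$ in the direction chosen for $x/\varrho$. While $\|x\|\le c_1\varrho$, (H2) gives

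$$
d|\zeta|/dt\le\mu c_2(c_3\varrho-|\zeta|),\tag{B3}
$$

with $c_2,c_3>0$ independent of $\mu$ and $M$. The perturbation in the rescaled equation for $x/\varrho$ is therefore $O(M^{-2})$. Fix $M$ so that it is at most $\eta$.

At the final time $\|x\|\le\varrho/2$. By minimality, the final $\zeta$ satisfies $M(1+\mu|\zeta|)^{1/3}\ge\varrho$, so $|\zeta|$ has not decreased. By (B3), its initial and final values are at most $c_3\varrho$. Thus $\varrho\le M(1+c_3\varrho)^{1/3}$, which bounds $\varrho$ and the chosen point. ∎

**Proposition 4.** *Under (H1)–(H3), every irreducible algebraic subvariety of $\mathbb C^{2N}$ invariant under (2) is an equilibrium or a complexified synchrony subspace.*

*Proof.* Work over $\Bbbk$, and let $x,w,\zeta$ denote the coordinate functions on the variety. Put $F=\mathbb C(\mu,\zeta)$ and $K=F(x)$. Let $d$ and $e$ be the transcendence degrees of $F/\mathbb C(\mu)$ and $K/F$. Assume $d+e>0$.

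*Step 1: expansions in $\mu$.* For independent variables $q$, let $\mathcal P(q)$ be the algebraically closed field of Puiseux series in $\mu$ over $\overline{\mathbb C(q)}$. Let $\nu$ be the order in $\mu$, taken as a minimum for vectors and polynomials. For a series of nonnegative order, a bar denotes its *reduction*, the coefficient of $\mu^0$.

The complex variety with coordinate ring $\mathbb C[\mu,x,\zeta]$ has nonempty invariant fibers over all small $\mu>0$. By Lemma 3, its fiber over $\mu=0$ is nonempty. The zero fibers for $\mathbb C[\mu,\zeta]$ and $\mathbb C[\mu,w]$ are then nonempty too, and have pure dimension $d$.

Take a component of either of these two fibers, and choose $d$ coordinates $q$ that are independent on it. A valuation ring dominating its local ring induces $\nu$ on $\mathbb C(\mu,q)$. It therefore comes from an embedding $F\subset\mathcal P(q)$. The coordinates have nonnegative order, and their reductions form a generic point of the component.

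Now let $q$ be any transcendence basis of $K/\mathbb C(\mu)$, and let $K\subset\mathcal P(q)$. Then $D=\sum(Dq_i)\partial_{q_i}$, so $\nu(Dh)\ge\nu(h)+\nu(Dq)$. Consequently,

$$
\nu(w)\ge0\ \text{ and }\ \nu(Dq)\ge\min(0,\nu(x))\quad\Longrightarrow\quad\nu(x)\ge0.\tag{B4}
$$

Otherwise a coordinate $x_k$ of lowest order would give $3\nu(x)=\nu(Dx_k)\ge2\nu(x)$.

*Step 2: $e>0$.* Suppose $e=0$, and let $Z$ be any component of the zero fiber for $\mathbb C[\mu,w]$. By (B4), $\nu(x)\ge0$, so $\mu^{-1}D$ does not lower orders. Hence $Z$ is invariant under $\dot w=g(w)$.

We claim that $Z$ has a point with $w_k=0$ and $g_k\ne0$ for some $k$. Write $w-\mathbf 1$ in an eigenbasis of $R$, with coordinates $\eta_i$ and eigenvalues $-\lambda_i$. The ideal of $Z$ is homogeneous for the weights $\lambda_i$. So $Z$ is invariant under $\eta_i\mapsto e^{t\ell(\lambda_i)}\eta_i$ for each $\mathbb Q$-linear map $\ell:\mathbb R\to\mathbb R$.

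Take a point $\eta\ne0$ of $Z$ with minimal support. The $\lambda_i$ on this support are commensurable. Otherwise choose $\ell$ with $\ell(\lambda_i)/\lambda_i$ nonconstant there, and subtract a multiple of the identity to make the minimum zero. Letting $t\to-\infty$ then shrinks the support.

Along the trajectory of this point, some $w_k$ is a nonconstant polynomial $1+\sum c_is^{n_i}$ in $s=e^{-\lambda t}$. By (H2), $\max n_i<2\min n_i$. Its derivative thus has fewer than $\frac12\deg w_k$ nonzero roots, counted with multiplicity. So $w_k$ has a simple root, which proves the claim.

Let $Z'$ be a component of $Z\cap\{w_k=0\}$ through the point just found. By invariance, $w_k$ does not vanish identically on any component of the fiber through that point. So $w_k^5,\mu^3$ is a system of parameters of the two-dimensional local ring $(\mathcal O,\mathfrak m)$ of $\mathbb C[\mu,w]$ at $Z'$.

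Systems of parameters are analytically independent (Matsumura 1986, Theorem 14.5). Thus $\mathcal O[w_k^5/\mu^3]$ modulo $\mathfrak m$ is a polynomial ring in one variable over $\mathcal O/\mathfrak m$. A valuation centered at the prime generated by $\mathfrak m$ gives an embedding $K(\mu^{1/5})\subset\mathcal P(q)$. Here $q_1=\mu^{-3/5}w_k$, and $q_2,\dots,q_d$ are coordinates that are independent on $Z'$.

We have $\nu(w)\ge0$, and $\bar g_k$ is nonzero and algebraic over $\mathbb C(q_2,\dots,q_d)$. Again $\nu(x)\ge0$ by (B4). So $\mu^{-2/5}D$ equals $\bar g_k\partial_{q_1}$ plus terms that raise the order. The element $U=\mu^{-1/5}x_k$ satisfies

$$
\mu^{-2/5}DU=q_1-U^3+\mu^{2/5}(Px)_k .
$$

It follows that $\nu(U)\ge0$ and $\bar g_k\,\partial_{q_1}\bar U=q_1-\bar U^3$. This contradicts Lemma 2.

*Step 3: dependent potentials coincide.* Renumber the nodes so that $x_1,\dots,x_e$ is a transcendence basis of $K/F$. We prove that each $x_j$ is algebraic over $F$ or equals one of $x_1,\dots,x_e$.

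Fix $F\subset\mathcal P(q)$ with $\nu(\zeta)\ge0$, where $q$ consists of coordinates of $\zeta$. Put $C=\overline{\mathbb C(q)}$. Consider the finitely many extensions $K\to\mathcal P(q,x_1,\dots,x_e)$. For each of them, $\nu(x)\ge0$ by (B4), and $D=D_0+O(\mu)$ with all $w_l=1$ in $D_0$. By Lemma 1(a), $\bar x_j$ is a root or some $x_l$ with $l\le e$.

Write $x_j=\phi_j+\delta_j$. If $\bar x_j=x_l$, take $\phi_j=x_l$. Otherwise let $\phi_j$ be the longest initial part of the series whose coefficients lie in $C$. It suffices to show that all $\delta_j$ vanish, since an element of $K$ killed by every $\partial_{x_l}$ is algebraic over $F$.

Suppose they do not. Let $r>0$ be the least order of a nonzero $\delta_j$, over all $j$ and all extensions. Choose one with $\delta_j=\mu^rh+\cdots$ and $h\ne0$. We have

$$
D\delta_j+x_j^3-\phi_j^3=\mu(Px+\zeta)_j+1-\phi_j^3-D\phi_j .
$$

The right-hand side is affine in $x_1,\dots,x_N$ over $\mathcal P(q)$, and its linear coefficients have order at least one. Substitute $x=\phi+\delta$ and take the coefficient of $\mu^r$. This shows that $D_0h+3\bar x_j^2h$ is affine in $x_1,\dots,x_e$ over $C$.

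If $\bar x_j$ is a root, Lemma 1(c) gives $h\in C$, contrary to the choice of $\phi_j$. So $\bar x_j=x_l$. Lemma 1(d), applied to $h/f_l$, now gives

$$
h=c\,(1-x_l^3),\qquad 0\ne c\in C.\tag{B5}
$$

We exclude (B5) by looking at $x_l=\infty$. Let $G(x_1,\dots,x_e,T)$ be the irreducible polynomial over $F$ that vanishes at $T=x_j$, normalized by $\nu(G)=0$. Let $d_1,d_2$ be its degrees in $x_l$ and $T$. Factor it as $G=G_0\prod(T-t_i)$. The $t_i$ are images of $x_j$ under our extensions, so $\nu(t_i)\ge0$ and $\nu(G_0)=0$.

Replacing $x_l$ by $x_j$ gives another transcendence basis, to which (B4) also applies. Hence the leading coefficient of $G$ in $x_l$ has order zero, and $\deg_{x_l}\bar G=d_1$. Let $t_1,\dots,t_p$ be the roots with reduction $x_l$. The other reductions do not involve $x_l$, so $\deg_{x_l}\bar G_0=d_1-p$. By minimality of $r$, we have $t_i=x_l+\mu^rh_i+\cdots$ for $i\le p$, and $h$ is one of the $h_i$.

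Put $x_l=1/s$ and $T=1/(s+\mu^r\Delta)$. Then $\mu^{-pr}s^{d_1}(s+\mu^r\Delta)^{d_2}G$ is a polynomial in $s,\Delta$ and the remaining variables. Its reduction is

$$
\pm\, s^{d_1-p}\,\bar G_0\prod_{i>p}(1-s\bar t_i)\cdot\prod_{i\le p}(\Delta+s^2h_i).
$$

The leading coefficient in $\Delta$ does not vanish at $s=0$. So $s^2h$ is integral over the local ring at $s=0$. But (B5) gives $s^2h=c(s^2-s^{-1})$, a contradiction.

*Step 4: conclusion.* For $l\le e$, let $\mathbf 1_l$ be the indicator vector of $\{j:x_j=x_l\}$, and let $V$ be the span of these vectors. Identify a derivation of $K/\mathbb C(\mu)$ with its values on $(x,\zeta)$. By Step 3, $\partial_{x_l}=(\mathbf 1_l,0)$. Direct computation gives

$$
\Xi_l:=\mu^{-1}\big([\partial_{x_l},D]+3x_l^2\partial_{x_l}\big)=(P\mathbf 1_l,\,Q\mathbf 1_l),\qquad
\operatorname{ad}_{\Xi_l}^3D=\big(-6(P\mathbf 1_l)^3,\,0\big).
$$

The last derivation kills $F$, so it is a combination of the $\partial_{x_l}$. Since $P$ is real, this gives $P\mathbf 1_l\in V$. Thus $LV\subset V$.

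Applying $L$ to $\sum\mathbf 1_l$ shows that no edge leaves the support of this vector. By connectivity, the classes form a partition of all nodes. So $x$ takes values in $V$, and by (B2) so does $\zeta$. Since $Q$ is invertible, the $2e$ derivations $\partial_{x_l},\Xi_l$ are independent. The variety is therefore all of $V\times V$. ∎

## Appendix C. The variational equations

Restrict (2) to a synchrony subspace with $n$ clusters, and put $m=2n-1$. In cluster coordinates the system keeps the form (2). The matrices $Q,R$ are invertible. The nonzero off-diagonal entries of $P$ define a connected undirected graph.

By Proposition 4, every proper irreducible invariant subvariety has codimension at least two, and the $w_k$ are algebraically dependent on it. In particular, the field $K$ of rational functions on the subspace has no nonconstant first integral.

We use three facts from Picard–Vessiot theory (van der Put and Singer 2003, Chapters 1–2).

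1. The dimension of the Galois group equals the transcendence degree of the Picard–Vessiot extension.
2. Differential submodules of tensor constructions correspond to Galois-invariant subspaces of solutions.
3. If the field generated by a fundamental matrix has no new constants, then it is a Picard–Vessiot extension. The ring generated over the base field by the entries and the inverse determinant then has no nontrivial differential ideal.

Let $\mathcal T$ be the $K$-space of rational vector fields, with $\nabla\Xi=[D,\Xi]$. Put $\mathcal N=\mathcal T/KD$.

**Proposition 5.** *The Galois group of $\mathcal N$ is $\mathrm{GL}_m$.*

*Proof.* Work with (B1) over $\Bbbk$. Put $C=\overline{\mathbb C(w)}$ and $f_k=w_k-x_k^3$. Steps 1 and 3 are needed only for $n\ge2$.

*Step 1: a $\nabla$-stable subspace $\mathcal E\subset\mathcal T\otimes\overline K$ that strictly contains the line of $D$ has dimension greater than $n$.* Embed $\overline K$ in $\mathcal P(x,w)$. Write vector fields as $\sum\big(\tau_k(Dx_k)\partial_{x_k}+\mu\eta_k\partial_{w_k}\big)$. In the coordinates $(\tau,\eta)$ we have $\nabla=D-\mu\mathcal B$, where $\nu(\mathcal B)\ge0$ and

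$$
\bar{\mathcal B}(\tau,\eta)=\Big(\Big(\sum_jP_{kj}\frac{f_j}{f_k}(\tau_j-\tau_k)+\frac{\eta_k-g_k\tau_k}{f_k}\Big)_k,\ \ R\eta+Q(f_k\tau_k)_k\Big).
$$

After a permutation of coordinates, $\mathcal E$ is the graph of a matrix $\Psi$ with $\nu(\Psi)\ge0$. Stability means

$$
D\Psi=\mu\,(-\Psi\ \ \mathbf I)\,\mathcal B\binom{\mathbf I}{\Psi}.
$$

At order zero this gives $D_0\bar\Psi=0$. So the graph $\bar{\mathcal E}$ of $\bar\Psi$ is defined over $C$. It contains the reduction $(\mathbf 1,g)$ of $D$.

Now take the coefficient of $\mu$ modulo $D_0\kappa$. We have $f_k\equiv0$. Also $1/f_k\equiv2/(3w_k)$, because $D_0(x_k/f_k)=3w_k/f_k-2$. By Lemma 1(e), the classes of $1$ and of the $f_j/f_k$ with $j\ne k$ are independent. Hence $\bar{\mathcal E}$ is stable under the maps

$$
(\tau,\eta)\mapsto((\tau_j-\tau_k)e_k,\,0)\qquad(P_{kj}\ne0).
$$

With $D_1=g\cdot\partial_w$, it is also stable under

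$$
\nabla_1(\tau,\eta)=\Big(\Big(D_1\tau_k-\frac{2(\eta_k-g_k\tau_k)}{3w_k}\Big)_k,\ D_1\eta-R\eta\Big).
$$

If some vector of $\bar{\mathcal E}$ has $\tau\notin C\mathbf 1$, connectivity puts every $(e_k,0)$ in $\bar{\mathcal E}$. Together with $(\mathbf 1,g)$, these give dimension greater than $n$.

Otherwise $\bar{\mathcal E}$ contains a nonzero vector $(0,\eta)$. Applying $\nabla_1$ shows that every such $\eta$ is proportional to $w$. But

$$
\nabla_1(0,w)+\tfrac23(\mathbf 1,g)=\big(0,\ \tfrac23Rw-\tfrac53R\mathbf 1\big).
$$

The last entry is not proportional to $w$, because $R\mathbf 1\ne0$ and $n\ge2$. So this case cannot occur.

*Step 2: the Lie algebra of the Galois group contains an idempotent of rank one.* The construction is an analogue of Ramis's exponential torus. Let $\rho_k=w_k^{1/3}$. The equation

$$
\big((\mu g+\mu^2QX)\cdot\partial_w\big)X=w-X^3+\mu PX
$$

recursively determines a formal slow manifold $X=\rho+O(\mu)$ in $C[[\mu]]^n$. The substitution $x=X$ is a differential homomorphism $\Bbbk[x,w]\to\mathcal P(w)$. Its kernel is an invariant prime ideal containing no nonzero polynomial in $w$, so it is zero. Thus $K$ is a differential subfield of $\mathcal P(w)$, where $D$ raises orders by at least one.

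The reduction of the Jacobian of (B1) along $X$ is diagonalizable. It has eigenvalue $-3\rho_k^2$ on $\partial_{x_k}$, and eigenvalue zero with multiplicity $n$. Solving a Sylvester equation at each order in $\mu$ gives a change of frame in $\mathrm{GL}_{2n}(C[[\mu]])$ that splits $\nabla$, as in Wasow (1965):

$$
\mathcal T\otimes\mathcal P(w)=\mathcal L_0\oplus\mathcal L_1\oplus\dots\oplus\mathcal L_n .
$$

For $k\ge1$, the line $\mathcal L_k$ has a generator with reduction $\partial_{x_k}$ and connection coefficient $3\rho_k^2+O(\mu)$. The space $\mathcal L_0$ has dimension $n$ and connection matrix $O(\mu)$.

Let an $n$-dimensional torus scale the lines $\mathcal L_k$ and fix $\mathcal L_0$. In any tensor construction, the connection matrix on the weight space $j\in\mathbb Z^n$ is $3\sum j_k\rho_k^2+O(\mu)$. These reductions are distinct for distinct $j$. Hence, for a tensor $\Theta\ne0$,

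$$
\nabla\Theta=\lambda\Theta\quad\Longrightarrow\quad\Theta\text{ has a single weight }j,\ \text{ and }\ \nu\big(\lambda-3\textstyle\sum j_k\rho_k^2\big)>0.\tag{C1}
$$

By Chevalley's theorem, the Galois group of $\mathcal T$ is the stabilizer of a line in a tensor construction. After extension of scalars, it is conjugate to the stabilizer of the corresponding $\nabla$-stable line. By (C1), the latter contains our torus. So the Galois Lie algebra contains an idempotent of rank one. This idempotent kills the rational solution $D$, and therefore induces one on the solutions of $\mathcal N$. This settles the case $n=1$.

*Step 3: $\mathcal N$ is irreducible.* Suppose $KD\subsetneq\mathcal E\subsetneq\mathcal T$ is stable. By (C1), $\mathcal E\otimes\mathcal P(w)$ is the sum of a subspace of $\mathcal L_0$ and some lines $\mathcal L_k$, $k\in\mathcal S$. Step 1 gives $\mathcal S\ne\emptyset$.

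Let $\Theta$ be the exterior product of a basis of the annihilator of $\mathcal E$, scaled to have coprime polynomial coefficients. Then $\nabla\Theta=\lambda\Theta$ with a polynomial $\lambda$. Give $x,dx$ degree one and $w,dw$ degree three. Since $\nabla$ raises this degree by at most two, $\lambda$ is a polynomial in $x$ alone, of degree at most two.

Let $d$ be the degree in $x_k$ of the coefficients of $\Theta$. Write the top part as $x_k^d(\Theta'+dx_k\wedge\Theta'')$, where $\Theta',\Theta''$ do not involve $dx_k$. The coefficient of $x_k^{d+2}$ in $\nabla\Theta$ is

$$
-d\,\Theta'-(d+3)\,dx_k\wedge\Theta''.
$$

So the coefficient of $x_k^2$ in $\lambda$ is $-d$ or $-d-3$.

For $k\in\mathcal S$, this coefficient has positive order, by (C1) and the algebraic independence of the $\rho_j$. Being an integer, it is zero. Hence $d=0$ and $\Theta''=0$, that is, $\partial_{x_k}\in\mathcal E$. Taking the bracket with $D$ gives $(Pe_k,\mu Qe_k)\in\mathcal E$ in the coordinates $(x,w)$.

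The component of this vector along $\mathcal L_j$ is $P_{jk}+O(\mu)$. So $\mathcal S$ contains all neighbors of $k$, and hence all nodes. Since $Q$ is invertible, $\mathcal E=\mathcal T$, a contradiction.

*Step 4.* By Step 3 and Clifford's theorem, the identity component of the Galois group acts semisimply. Its submodules correspond to stable subspaces over a finite extension of $K$. By Step 1, each nonzero one has dimension at least $n>m/2$. So the Lie algebra acts irreducibly.

We finish with a standard argument (compare Kostant's theorem in Katz 1990, Chapter 1). Write the idempotent as $v\otimes\ell$. Its adjoint action has eigenvalues $0,\pm1$. The $(-1)$-eigenspace in the Lie algebra is $U\otimes\ell$ for some $U\subset\ker\ell$. The subspace spanned by $v$ and $U$ is invariant, so $U=\ker\ell$. Dually, the $(+1)$-eigenspace is also as large as possible. These two spaces and the idempotent generate $\mathfrak{gl}_m$. ∎

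Return to $\mathbb C$, and let $D$ be the field (2). Let $\gamma$ be a germ of a Zariski dense complex trajectory. The field $\mathcal M$ of meromorphic germs on $\gamma$ then contains $K$. Let $s$ be one coordinate and $q=(q_1,\dots,q_m)$ the others. Move the base point so that $Ds\ne0$, and write $D'=D/Ds=\partial_s+F\cdot\partial_q$.

For a holomorphic germ $\phi$, put $\hat\phi=\phi(s,q(s)+Y)\in\mathcal M[[Y]]$. This map is injective, and $\widehat{D'\phi}=\hat D\hat\phi$, where

$$
\hat D=\frac d{ds}+(\hat F-\hat F|_{Y=0})\cdot\partial_Y .
$$

The derivation $\hat D$ makes $K[[Y]]/(Y)^{r+1}$ a differential module. Let $G_r$ be its Galois group.

Choose local first integrals $H_1,\dots,H_m$ that vanish on $\gamma$ and have independent differentials. Identify them with their expansions. The solution space of the module is $\mathbb C[[H]]/(H)^{r+1}$, and $G_r$ acts on it by algebra automorphisms. The maps $G_{r+1}\to G_r$ are onto with unipotent kernels. Proposition 5 gives $G_1=\mathrm{GL}_m$, so all $G_r$ are connected. The limit $\mathfrak g=\varprojlim\operatorname{Lie}G_r$ is a closed Lie algebra of formal vector fields vanishing at zero.

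**Proposition 6.** *After a formal change of $H$, the following holds in every linear coordinate system. If $m\ge3$, then $H_i^r\partial_j\in\mathfrak g$ for all $i\ne j$ and $r\ge1$. If $m=1$, then $H^r\partial\in\mathfrak g$ for all $r\ge1$.*

*Proof.* Some element of $\mathfrak g$ has the identity as its linear part. It has no resonances, so a formal change makes it the Euler field. Then $\mathfrak g$ is the product of its homogeneous parts and contains all linear fields.

For $m\ge3$, quadratic fields form the sum of two nonisomorphic irreducible $\mathfrak{gl}_m$-modules. These are the divergence-free fields and the multiples of the Euler field. If $\mathfrak g$ contains the first module, the claim follows from

$$
[H_i^2\partial_i-2H_iH_l\partial_l,\ H_i^r\partial_j]=rH_i^{r+1}\partial_j\qquad(i,j,l\text{ distinct}).
$$

For $m=1$, it suffices that $\mathfrak g$ contain $H^2\partial$ and $H^3\partial$.

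Suppose these inclusions fail. For $m\ge3$, the group $G_2$ then consists of jets of fractional linear maps. So the trace-free Christoffel symbols of the chart $H(s,\cdot)$, evaluated on $\gamma$, are Galois-invariant and lie in $K$. For $m=1$, the same holds for $H_{qq}/H_q$ if $H^2\partial\notin\mathfrak g$, and for the Schwarzian derivative if $H^3\partial\notin\mathfrak g$.

On $\gamma$ these rational functions satisfy the transport equations expressing invariance under $D'$. The equations have rational coefficients and $\gamma$ is Zariski dense, so they hold identically. We obtain a rational projective connection transverse to the trajectories and preserved by the flow.

This connection is flat. For $m=1$ there is nothing to prove. For $m\ge3$, its Weyl tensor is an invariant rational section of $\mathcal N\otimes(\mathcal N^*)^{\otimes3}$. It vanishes because $G_1$ contains the scalars, and Weyl's theorem gives flatness.

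Compactify the coordinate $x_1$ to obtain $\mathbb P^1\times\mathbb C^m$. Near $x_1=\infty$, the field $x_1^{-1}D$ is holomorphic and transverse to that divisor. So the foliation by trajectories extends. In a flow box, the connection has meromorphic coefficients that are constant on leaves. A nonempty polar set would be part of an invariant algebraic hypersurface, and there is none. The connection is thus holomorphic away from the equilibria.

Take a line $\ell=\mathbb P^1\times\{\text{point}\}$ without equilibria. Since $\ell$ is simply connected, the projective charts glue to a submersion from a neighborhood of $\ell$ to $\mathbb P^m$ that defines the foliation. The normal bundle of the foliation on $\ell$ is then a pullback of $T\mathbb P^m$. Its degree is divisible by $m+1=2n$.

On the other hand, the ambient tangent bundle has degree $2$ on $\ell$. The tangent bundle of the foliation has degree $-1$, because $D$ has one simple pole and no zeros there. So the normal bundle has degree $3$, a contradiction. ∎

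## Appendix D. Proof of Theorem 1

The Zariski closure of the trajectory germ $\gamma$ is irreducible and invariant. By Proposition 4, it is the complexification of $\Sigma(\xi)$. Restriction to this subspace preserves the classes $\mathcal C_r$, so we work there in the notation of Appendix C.

Call an algebra $\mathcal A$ of holomorphic germs *admissible* if it is finitely generated, contains the coordinates, and is closed under partial derivatives. Let $\mathfrak p\subset\mathcal A$ be the prime ideal of germs vanishing on $\gamma$.

**Lemma 7.** *For an admissible algebra, (a) either $\mathfrak p=0$ or $\operatorname{ht}\mathfrak p\ge m$, and (b) every first integral in $\operatorname{Frac}\mathcal A$ is constant.*

*Proof.* The differential field $E=\operatorname{Frac}(\mathcal A/\mathfrak p)\subset\mathcal M$ has finite transcendence degree $c$ over $K$. The expansion map sends $\mathcal A_{\mathfrak p}$ into $E[[Y]]$. Extending the base field to $E$ replaces $G_r$ by a subgroup $G_r'$ of codimension at most $c$, for every $r$.

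(a) Suppose $0<\operatorname{ht}\mathfrak p<m$. The expansions of the elements of $\mathfrak p$ generate a nonzero proper $\hat D$-stable ideal $\mathfrak I\subset E[[Y]]$. Applying Krull's height theorem to a system of parameters of $\mathcal A_{\mathfrak p}$ gives $\operatorname{ht}\mathfrak I\le\operatorname{ht}\mathfrak p$.

Modulo $(Y)^{r+1}$, the ideal $\mathfrak I$ is a differential submodule. Its solutions form a $G_r'$-invariant ideal of $\mathbb C[[H]]/(H)^{r+1}$. These ideals are the truncations of one ideal $\mathfrak I_0\subset\mathbb C[[H]]$. The quotients by $\mathfrak I$ and $\mathfrak I_0$ have the same Hilbert–Samuel function. So $\mathfrak I_0$ has a minimal prime $\mathfrak q$ that is neither zero nor maximal. Choose linear coordinates with all $H_i\notin\mathfrak q$.

The stabilizers in $\mathfrak g$ of the truncations form a decreasing sequence of subspaces of codimension at most $c$. So the stabilizer of $\mathfrak I_0$ has finite codimension. By Proposition 6, for each $j$ it contains a field $\pi(H_i)\partial_j$ with a nonzero polynomial $\pi$.

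In characteristic zero, a derivation that preserves an ideal preserves its minimal primes. Also $\pi(H_i)\notin\mathfrak q$, since it is a unit times a power of $H_i$. Hence $\partial_j\mathfrak q\subset\mathfrak q$ for all $j$. This is impossible for a nonzero proper ideal.

(b) Let $Dh=0$. Move the base point slightly so that the denominator of $h$ does not vanish and the point lies in no proper invariant subvariety. Proposition 4 allows this. Use the trajectory through the new point.

Now $\hat h$ lies in both $E[[Y]]$ and $\mathbb C[[H]]$, so its truncations are fixed by the groups $G_r'$. As in (a), for each $j$ it is killed by a nonzero field $\pi(H_i)\partial_j$. Hence it is constant. ∎

A germ $\phi\in\mathcal C_{m-1}$ is obtained by finitely many compositions. Starting from $\mathbb C[x,w]$, we adjoin them one at a time, keeping the algebra admissible and $\mathfrak p=0$. Suppose $\mathcal A$ has these properties and the next germ is $g\circ f$ with $f\in\mathcal A$. We may assume $f$ nonconstant. It is then nonconstant on $\gamma$, so small shifts of the base point along $\gamma$ avoid any discrete set of values of $f$.

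Suppose first that $g$ has order at most $m-1$. Take an equation $\Pi(s,g,\dots,g^{(r)})=0$ of minimal order, and then of minimal degree in $g^{(r)}$. Its separant $\Pi_*=\partial\Pi/\partial g^{(r)}$ does not vanish identically on $g$. After a shift, adjoin $g,\dots,g^{(r)}$ and $1/\Pi_*$, all composed with $f$.

The new algebra is admissible and has transcendence degree at most $r$ over $\mathcal A$. Its ideal $\mathfrak p$ meets $\mathcal A$ in zero, so $\operatorname{ht}\mathfrak p\le r<m$. By Lemma 7(a), $\mathfrak p=0$.

Suppose next that $g$ is holonomic. Shift to a regular point of its equation. Adjoin the entries of a fundamental matrix, the inverse of its determinant and the inverse of the leading coefficient, all composed with $f$. The new algebra $\mathcal A'$ is admissible.

By Lemma 7(b), $\operatorname{Frac}\mathcal A'$ is a Picard–Vessiot extension of $(\operatorname{Frac}\mathcal A,D)$. So the localization of $\mathcal A'$ at $\mathcal A\setminus\{0\}$ has no nontrivial differential ideal. Again $\mathfrak p=0$.

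The last algebra contains $\phi$. Hence $\phi|_\gamma=0$ implies $\phi=0$, which is the first claim.

Finally, let $\dot u_1\ne0$. Then $v_1=g(u_1)$ on $\gamma$ for a holomorphic germ $g$. The $2n+1$ functions $u_1,g(u_1),\dots,g^{(2n-1)}(u_1)$ on $\gamma$ belong to $K$, which has transcendence degree $2n$. So $g$ has order at most $2n-1$. The germ $v_1-g(u_1)\in\mathcal C_{2n-1}$ vanishes on $\gamma$ but not on $\Sigma(\xi)$. ∎

## Appendix E. Proofs of Theorems 2 and 3

For real solutions of (2), condition (H2) gives constants $c_1,c_2>0$ such that

$$
\tfrac12\tfrac d{dt}\big(|x|^2+|w|^2\big)\le-|x|^4/N-c_1|w|^2+c_2\big(|x|^2+|x||w|+|w|\big).
$$

The right-hand side is negative outside a ball. All solutions are therefore bounded for $t\ge0$.

*Proof of Theorem 2.* Append the filter state to (1). The extended solution is bounded. Its limit set $\tilde\Omega$ is compact and invariant, and projects onto $\Omega$.

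Take a trajectory in $\tilde\Omega$ lying over $\xi$. On it, $z$ is analytic and is the only solution of $\chi(p)z=\varphi$ bounded on $\mathbb R$. So, for a constant vector $\eta$, the function $\eta^{\mathrm T}z$ vanishes on an interval exactly when $\eta^{\mathrm T}\varphi$ vanishes on the trajectory. By Theorem 1, or trivially at an equilibrium, this means that $\eta^{\mathrm T}\varphi=0$ on $\Sigma(\xi)$.

Suppose this never happens with $\eta\ne0$. The Gram matrix over $[0,T]$ depends continuously on the extended initial state and is positive definite on $\tilde\Omega$. It is then uniformly positive definite near $\tilde\Omega$, which gives PE.

If it does happen, continuity gives times $t_j\to\infty$ with $\int_{t_j}^{t_j+T}(\eta^{\mathrm T}z)^2ds\to0$ for every $T$. So PE fails. ∎

*Proof of Theorem 3.* Apply Theorem 2 with $\chi=1/W$ and $\varphi=(\psi'(y)\dot y,\ \psi(y),\ 1)$. At an equilibrium these components are dependent. Since $S$ is invertible, $(u,v)\mapsto(y,\dot y)$ is a bijection of each synchrony subspace $V\times V$ onto itself. A relation

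$$
\eta_1^{\mathrm T}\psi'(y)\dot y+\eta_2^{\mathrm T}\psi(y)+\eta_0=0
$$

holds there exactly when $\eta_1^{\mathrm T}\psi$ is constant on $V$ and $\eta_2^{\mathrm T}\psi+\eta_0=0$ on $V$. This proves the PE criterion.

The error $\tilde\theta=\theta-\theta^*$ satisfies

$$
\dot{\tilde\theta}=-\Gamma zz^{\mathrm T}\tilde\theta+\Gamma z\,(y^*-\theta^{*\mathrm T}z).
$$

The last factor is annihilated by $\chi(p)$, so it decays exponentially. For a bounded PE regressor, the homogeneous equation is uniformly exponentially stable (Anderson 1977). Variation of constants completes the proof. ∎
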